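\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
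\setlist[enumerate]{label={(\roman*)}}

\title{Non-Computability of Quantized Deep Learning:\\
From Hilbert's Tenth Problem to the Price of a Single Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization has been proposed as a remedy for the non-computability of neural network training: if the parameters lie on a fixed-point grid, a network that fits the data can be found by search. We show that the situation is reversed once an exact fit is no longer promised. Fix any fully connected ReLU architecture with two hidden layers and one output whose input and first hidden layer are large enough, and whose second width is at least the square of the first. Under the uniform distribution on a cube, its optimal fixed-point risk on a rational piecewise affine target can be, up to a rational summand, any upper semicomputable real number, although one more bit of precision makes the optimal risk zero. Hence there is a single finitely described regression task on which no learner reaches every prescribed accuracy, and on which the required word length outgrows every recursive function. We then show that approximate fixed-point training is non-computable on integer datasets of a fixed size, that every algorithm fails on a set of real datasets of positive measure, and that near-optimal quantization of a given network is non-computable. Finally, we show that the corresponding training problems are solvable for real parameters, and that floating-point formats also avoid the failure on finitely described tasks.
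\end{abstract}

\section{Introduction}

Deep learning is used in more and more settings in which good empirical performance is not enough and guarantees are required. A guarantee presupposes an algorithm that meets it, and several basic training problems have been shown to admit no such algorithm on digital hardware \cite{CAH,BFK,LBK}. These results concern real-valued data, which a computer can only read approximately. Deployed networks, by contrast, are commonly quantized \cite{Gholami}. It is natural to hope that non-computability belongs to the continuous idealization and disappears in the discrete model.

Boche, Fojtik, Fono, and Kutyniok \cite{BFFK} made this hope precise. They model fixed-point quantization by integer parameters and data, and prove that every dataset generated by an integer network can be interpolated algorithmically. They also raise the next question: for data that need not come from a network of the given architecture, does training become computable if optimality is only required approximately? We answer this question for ReLU networks. The answer is negative for fixed-point parameters, and quantization is the cause.

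\subsection{Algorithmic Computability}

In the terminology of \cite{BFFK}, a \emph{Type 2 failure} occurs when a suitable computable network exists but no algorithm finds it from data. Two mechanisms can produce it.

\paragraph{Failure through discontinuity}
If the desired output jumps as the data vary, no algorithm that reads finitely many digits can always be correct. This is the mechanism in \cite{CAH,BFK,LBK,BFFK}. For near-optimal training of real ReLU networks it affects only a null set of datasets, and it disappears when the data are given exactly as rationals (Proposition \ref{prop:real}).

\paragraph{Failure through arithmetic}
Weights in consecutive layers are multiplied. If they are integers, the slopes of the network are integer polynomials in integer unknowns, and a small error forces these slopes to take prescribed values \emph{exactly} on most of the domain. Approximate training therefore involves Diophantine equations. We show that it involves all of them. The resulting failure persists for exact data, for random data, and for a single fixed task.

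\subsection{Our Contributions}

All negative results hold for each fixed, sufficiently large, fully connected ReLU architecture with two hidden layers and one output (Definition \ref{def:large}). No weights are frozen or shared.
\begin{itemize}
\item Theorem \ref{thm:main} determines which numbers occur as the optimal risk of fixed-point networks on rational piecewise affine targets. Modulo $\Q$, they are exactly the upper semicomputable reals. This remains true if the optimal risk is required to vanish when the grid is refined by one bit.
\item Corollary \ref{cor:single} gives one such target that defeats all learners simultaneously. For this target, the word length needed for a given accuracy has no recursive bound, and beyond some accuracy no network can be proved near-optimal.
\item Theorem \ref{thm:data} shows that the optimal training loss cannot be approximated within any constant factor and additive error, even for a fixed set of integer inputs. It also shows that the failure cannot be confined to a null set of real datasets. Theorem \ref{thm:ptq} shows that a given network cannot be algorithmically quantized in a near-optimal way.
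\item Propositions \ref{prop:real} and \ref{prop:shallow} delimit the phenomenon. Training on finitely described tasks is computable for real and for floating-point parameters, and two hidden layers are necessary in Theorem \ref{thm:data}(i).
\end{itemize}
These results do not contradict the positive theorems of \cite{BFFK}. They show that the assumption made there, that a quantized network generated the data, cannot be weakened even by one bit.

\subsection{Previous Work}

Non-computability of learning from real data was established for inverse problems in \cite{CAH,BFK} and for optimal weights of a shallow network in \cite{LBK}. On rational data, training real ReLU networks is decidable and $\exists\R$-complete \cite{BHJMW}. Training with bounded bit length is decidable as well, and its complexity is studied in \cite{DM}. Undecidability is known for other models, such as recurrent networks \cite{Wiklicky} and networks with sine activation and frozen weights \cite{HHKV}. Computable PAC learning provides classes of finite VC dimension without computable proper learners \cite{AABLU,Sterkenburg}, but these classes are designed for the purpose. We know of no earlier standard network class with a non-computable optimal risk on a finitely described piecewise affine task.

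Our starting point is the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}. It has been used to prove undecidability of integer programming with quadratic constraints \cite{Jeroslow} and of tensor rank over $\Z$ \cite{Shitov}, and Lemma \ref{lem:lattice} is an encoding in the same tradition. Chaitin \cite{Chaitin} connected Diophantine equations with algorithmically random reals. The form of Theorem \ref{thm:main} is modeled on the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{HM}.

Two geometric ideas in the proof are also known. Neurons with diverging weights produce discontinuous limit functions \cite{PRV,DJK}, and the kinks of a shallow network extend along whole hyperplanes, so that a bend reveals an earlier layer \cite{MB,RK}. The difficulty in our setting is to determine the role of every neuron from approximate information while leaving room for unknown integers of arbitrary size. The semialgebraicity of the risk used in Proposition \ref{prop:real} appears in \cite{JR}.

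\subsection{Outline}

Section \ref{sec:def} fixes the notation. Section \ref{sec:limits} states the limitations, and Section \ref{sec:strategies} describes how they can be avoided. Appendix \ref{app:dio} contains the number-theoretic preparation and Appendix \ref{app:proofs} the proofs.

\section{Notation and Definitions}\label{sec:def}

\subsection{Computability of Real Numbers}

We write $\N=\{1,2,\dots\}$. Recursive functions are total unless stated otherwise.

\begin{Definition}
A real number $r$ is \emph{computable} if some algorithm returns, for each $k\in\N$, a rational number within $2^{-k}$ of $r$. It is \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals, and \emph{lower semicomputable} if $-r$ is upper semicomputable.
\end{Definition}

\begin{Remark}\label{rem:random}
The negative of Chaitin's halting probability is upper semicomputable and Martin-L\"of random. Randomness is preserved by adding a rational. A random real lies in only finitely many members of any computable sequence of rational intervals with summable lengths, and in particular it is not computable. See \cite{DH} for these facts.
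\end{Remark}

\subsection{Neural Networks}

Throughout, $\sigma(s)=\max\{s,0\}$ is the ReLU, $D=[-1,1]^d$, and $\mu$ is the uniform probability measure on $D$. The norm of $L^2(\mu)$ is denoted by $\|\cdot\|$.

\begin{Definition}
A \emph{neural network} with \emph{architecture} $S=(N_0,\dots,N_L)$, where $N_0=d$ and $N_L=1$, is a sequence $\Phi$ of affine maps $T_l:\R^{N_{l-1}}\to\R^{N_l}$. The entries of their linear parts are the \emph{weights} and their constant terms are the \emph{biases}. Its \emph{realization} is
\[
R(\Phi)=T_L\circ\sigma\circ\dots\circ\sigma\circ T_1 .
\]
For $F\subset\R$, the set of networks with architecture $S$ and all weights and biases in $F$ is denoted by $\NN_F(S)$.
\end{Definition}

\begin{Remark}
As in \cite{BFFK}, fixed-point quantization means $F=\Z$: the step is normalized to one and the range is unrestricted. One additional fractional bit gives $F=\frac12\Z$. Other step sizes are treated in Remark \ref{rem:step}.
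\end{Remark}

\begin{Definition}
A function $f:D\to\R$ is an \emph{elementary target} if it is affine with rational coefficients on each open cell of a finite arrangement of rational hyperplanes. For such a target and for a dataset $\X=(\x_i,y_i)_{i=1}^n$, the \emph{risk} and the \emph{loss} of $\Phi$ are
\[
\Risk(\Phi,f)=\|R(\Phi)-f\|^2,\qquad
\Loss(\Phi,\X)=\frac1n\sum_{i=1}^n\big(R(\Phi)(\x_i)-y_i\big)^2 .
\]
Their infima over $\NN_F(S)$ are denoted by $\Risk_F(f)$ and $\Loss_F(\X)$. A network in $\NN_F(S)$ is \emph{$\varepsilon$-optimal} if its risk, respectively loss, exceeds the infimum by at most $\varepsilon$.
\end{Definition}

\begin{Remark}\label{rem:rational}
The risk of a rational network on an elementary target is a sum of integrals of rational polynomials over rational polytopes. It is therefore a rational number that can be computed exactly. Consequently, $\Risk_\Z(f)$ is always upper semicomputable.
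\end{Remark}

\begin{Definition}\label{def:large}
An architecture $S=(d,N_1,N_2,1)$ is \emph{large} if $d,N_1\ge n_0$ and $N_2\ge N_1^2$, where $n_0$ is the absolute constant defined at the end of Appendix \ref{app:dio}.
\end{Definition}

\section{Computability Limitations}\label{sec:limits}

We first consider a single learning task and then turn to algorithms that receive a dataset or a network as input.

\subsection{Type 2 Failure on a Single Task}

Our main result says that, modulo $\Q$, Remark \ref{rem:rational} gives the only restriction on the optimal quantized risk.

\begin{Theorem}\label{thm:main}
Let $S$ be a large architecture. For every upper semicomputable $r\in\R$ there is an elementary target $f$ such that
\[
\Risk_\Z(f)\in r+\Q\qquad\text{and}\qquad \Risk_{\frac12\Z}(f)=\Risk_\R(f)=0 .
\]
\end{Theorem}

\begin{Remark}
The target, the distribution, and the architecture are all specified by finitely many integers. Since the optimal risk on the finer grid is zero, $\Risk_\Z(f)$ is exactly the cost of removing one bit. The construction of $f$ is explicit except for one rational slope, which must be chosen close enough to a number determined by $r$.
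\end{Remark}

The idea of the proof is as follows. The target has so many bends and kinks that, in any good approximation, every neuron has a prescribed role. Some first-layer neurons can still carry arbitrarily large integer vectors, provided that these cancel in the second layer. The cancellation conditions form a universal Diophantine system. Its solutions determine the slope of one first-layer hyperplane, along which the network makes a jump. We arrange that the attainable slopes approach a prescribed lower semicomputable number $\Omega$ from below. The jump of the target has a rational slope $\omega$ slightly above $\Omega$, and the optimal risk is a rational multiple of $\omega-\Omega$.

Choosing a random real for $r$ has the following consequences.

\begin{Corollary}\label{cor:single}
For every large architecture $S$ there is an elementary target $f$ with the following properties, where optimality refers to the risk on $\NN_\Z(S)$.
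\begin{enumerate}
\item Consider any randomized algorithm that receives $k\in\N$, may draw arbitrarily many independent samples $(\x,f(\x))$ with $\x\sim\mu$ and read them to any precision, and almost surely returns a network in $\NN_\Z(S)$. The infimum over $k$ of the probability that this network is $2^{-k}$-optimal is zero.
\item The least number of bits per parameter of a $2^{-k}$-optimal network eventually exceeds every recursive function of $k$.
\item For every consistent, recursively axiomatized extension of Peano arithmetic there is a $k$ such that the theory proves of no particular network that it is $2^{-k}$-optimal.
\end{enumerate}
\end{Corollary}

\begin{Remark}
In a Type 2 failure as defined in \cite{BFFK}, the bad instance may depend on the learner. Here one instance works for all learners, including those that know $f$ completely. The accuracy has to vary, because for one task and one accuracy a good network can be stored in the algorithm. In the next subsection the accuracy is fixed and the task varies.
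\end{Remark}

\subsection{Type 2 Failure in Training and Quantization}

The next theorem is set in the framework of \cite{BFFK}, in which the architecture, the sample size, and the tolerance are fixed before the algorithm is chosen. An algorithm for real datasets may query binary digits of their entries.

\begin{Theorem}\label{thm:data}
For every large architecture $S$ there are $n\in\N$ and $\varepsilon>0$ such that the following holds.
\begin{enumerate}
\item For every $C\in\N$ there are inputs $\x_1,\dots,\x_n\in\Z^d$ such that no recursive function $\Gamma:(\Z^d\times\Z)^n\to\NN_\Z(S)$ satisfies
\[
\Loss(\Gamma(\X),\X)\le C\,\Loss_\Z(\X)+C
\]
for all integer datasets $\X$ with these inputs that are generated by a network in $\NN_{\frac12\Z}(S)$. For such datasets, no algorithm distinguishes $\Loss_\Z(\X)=0$ from $\Loss_\Z(\X)>C$.
\item No algorithm returns an $\varepsilon$-optimal network in $\NN_\Z(S)$ for Lebesgue almost every $\X\in(D\times\R)^n$.
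\end{enumerate}
\end{Theorem}

\begin{Remark}
The learner constructed for \cite[Theorem 4.10]{BFFK} enumerates integer networks until one interpolates the data, so it is partial recursive. By part (i), it has no total recursive extension and its running time has no recursive bound. It also cannot be given an exit flag that reports that no interpolating network exists.
\end{Remark}

In practice a network is often trained at high precision and quantized afterwards. This step is subject to the same limitation.

\begin{Theorem}\label{thm:ptq}
For every large architecture $S$ there is $\varepsilon>0$ such that, for every $C\in\N$, no recursive function $\Gamma:\NN_{\frac12\Z}(S)\to\NN_\Z(S)$ satisfies
\[
\|R(\Gamma(\Psi))-R(\Psi)\|\le C\inf_{\Phi\in\NN_\Z(S)}\|R(\Phi)-R(\Psi)\|+\varepsilon
\qquad\text{for all }\Psi .
\]
\end{Theorem}

\section{Strategies for Failure Circumvention}\label{sec:strategies}

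Fixing the word length makes the set of networks finite, so that training is trivially computable. By Corollary \ref{cor:single}(ii), however, there is no effective rule for choosing a sufficient word length. We describe two alternatives that leave the range unrestricted.

\subsection{Changing the Number Format}

Let $\mathbb{F}_b=\{s\,2^l \mid s,l\in\Z,\ |s|<2^b\}$ be the set of floating-point numbers with a $b$-bit significand and unbounded exponent.

\begin{Proposition}\label{prop:real}
Let $F=\R$ or $F=\mathbb{F}_b$.
\begin{enumerate}
\item There is an algorithm that, given any architecture $S$, a rational $\varepsilon>0$, and an elementary target or a rational dataset, returns an $\varepsilon$-optimal network in $\NN_F(S)$. Moreover, $\Risk_\R(f)$ is algebraic for every elementary target $f$.
\item There is an algorithm that, given $S$, a rational $\varepsilon>0$, and a real dataset, halts for almost every dataset, and returns an $\varepsilon$-optimal network in $\NN_\R(S)$ whenever it halts.
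\end{enumerate}
\end{Proposition}

\begin{Remark}
Thus the failure in Section \ref{sec:limits} is not caused by unbounded parameters or by limited precision alone. A fixed absolute precision brings in the arithmetic of $\Z$, whereas a fixed relative precision brings in only the powers of two.
\end{Remark}

\subsection{Restricting the Depth}

\begin{Proposition}\label{prop:shallow}
There is an algorithm that, given $S=(d,N_1,1)$ and an integer dataset, returns a network of minimal loss in $\NN_\Z(S)$.
\end{Proposition}

Hence the depth in Theorem \ref{thm:data}(i) is the smallest possible. We have not tried to minimize $n_0$, which depends on the size of a universal Diophantine equation. Our proof does not cover arbitrary proportions of the widths, deeper architectures, or smooth activations.

\appendix

\section{Diophantine Sets and Lattice Constraints}\label{app:dio}

Let $(W_a)_{a\in\N}$ be a standard enumeration of the recursively enumerable subsets of $\N^2$. By the undecidability of the halting problem, no algorithm with input $a$ distinguishes $W_a=\N^2$ from $W_a=\emptyset$.

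\begin{Theorem}[Davis--Putnam--Robinson--Matiyasevich \cite{Mat}]\label{thm:dprm}
Every recursively enumerable subset of $\Z^k$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.
\end{Theorem}

We translate this into conditions of the form ``a given vector is an integer combination of certain unknown vectors''. Elements of $\Z^{2q+2}$ are written as $(v,v')=(v_0,\dots,v_q,v'_0,\dots,v'_q)$, and $\e_0,\dots,\e_q$ are the unit vectors of the first block. For vectors $\p_1,\dots,\p_m$ and $I\subset\{1,\dots,m\}$, put $\langle I\rangle=\sum_{i\in I}\Z\p_i$.

\begin{Lemma}\label{lem:lattice}
There are $q\ge3$, $m\in\N$, a family $\I$ of nonempty subsets of $\{1,\dots,m\}$, a further nonempty subset $I_*$, and vectors $\bl_I\in\Z^{2q+2}$ for $I\in\I$ with the following properties. One of the vectors $\bl_I$ equals $\e_0+a\e_3$, all other data are independent of $a$, and for every $a\in\N$:
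\begin{enumerate}
\item If $\p_1,\dots,\p_m\in\Z^{2q+2}$ satisfy $\bl_I\in\langle I\rangle$ for all $I\in\I$, then there is $(z_1,z_2)\in W_a$ such that $\langle I_*\rangle$ is generated by $\e_0+z_1\e_1+z_2\e_2$ and $\e_3,\dots,\e_q$.
\item For every $(z_1,z_2)\in W_a$ there are $\p_1,\dots,\p_m\in\Z^{2q+2}$ and strictly positive $\lambda_{I,i}\in\Z$ with
\[
\sum_{i\in I}\lambda_{I,i}\,\p_i=\bl_I\quad(I\in\I),\qquad
\sum_{i\in I_*}\lambda_{I_*,i}\,\p_i=\e_0+z_1\e_1+z_2\e_2 .
\]
With $\frac12\Z$ in place of $\Z$, the same holds for every $(z_1,z_2)\in\N^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Apply Theorem \ref{thm:dprm} to $\{(z_1,z_2,a)\mid a\in\N,\ (z_1,z_2)\in W_a\}$. Replace each auxiliary variable by a difference of two variables, and write the resulting polynomial as $\Pi^+-\Pi^-$, where $\Pi^\pm$ are nonzero and have nonnegative coefficients. With a new variable $\zeta$, consider the equation
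\[
(\zeta+\zeta)\,\Pi^++\Pi^-=(\zeta+\zeta)\,\Pi^-+\Pi^+ .
\]
For integer $\zeta$ it is equivalent to $\Pi^+=\Pi^-$, and for $\zeta=\frac12$ it always holds. Introducing a variable for each intermediate value turns it into a system in $z_0,\dots,z_q$. The system consists of $z_0=1$, $z_3=a$, and equations of the forms $z_i+z_j=z_l$ and $z_iz_j=z_l$.

Every integer solution has $(z_1,z_2)\in W_a$, and every pair in $W_a$ extends to a solution in positive integers. Every pair in $\N^2$ extends to a positive solution whose only non-integer entry is $\zeta=\frac12$. The variable $\zeta$ occurs in no product equation.

We impose the following conditions on two unknown vectors $\p_1,\p_2$. In each row, the group on the left must contain a vector $(v,v')$ satisfying the equations on the right.
\[
\begin{array}{lll}
\Z\p_1 & v_0=1,\ v'=0 &\\
\Z\p_2 & v'_0=1,\ v=0 &\\
\Z\p_1+\Z\p_2\quad & v_0=1,\ v=v' &\\
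\Z\p_1 & v_0=1,\ v_3=a &\\
\Z\p_1 & v_0=1,\ v_i+v_j=v_l & \text{for each equation } z_i+z_j=z_l,\\
\Z\p_1+\Z\p_2 & v'_0=1,\ v_0=v'_i,\ v_j=v'_l\quad & \text{for each equation } z_iz_j=z_l.
\end{array}
\]
After changing the signs of $\p_1,\p_2$ if necessary, the first three rows say that $\p_1=(z,0)$ and $\p_2=(0,z)$ for some $z$ with $z_0=1$. The next two rows give the linear equations for $z$. For $\lambda\p_1+\lambda'\p_2$, the last row reads $\lambda'=1$, $\lambda=z_i$, and $\lambda z_j=z_l$. So the conditions hold exactly when $z$ solves the system. The coefficients used are $1$ and $z_i$, which are positive integers for the positive solutions described above.

The integer solutions of the equations in a row form a coset $\bl+\Lambda$. Here $\Lambda\neq0$ is the lattice of integer solutions of the homogeneous equations, and it does not depend on $a$. In the fourth row we take $\bl=\e_0+a\e_3$. The other cosets do not depend on $a$, and they are nonempty because the system is solvable for some $a$.

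For each row and each vector $\boldsymbol b$ in a basis of its lattice $\Lambda$, introduce two new unknown vectors. Add their singleton index sets to $\I$, with prescribed vectors $\boldsymbol b$ and $-\boldsymbol b$. Since $\boldsymbol b$ is primitive, this forces both unknowns to equal $\pm\boldsymbol b$. Then add to $\I$ the index set $I$ consisting of the unknowns on the left of the row and all its new unknowns, with $\bl_I=\bl$. The condition $\bl_I\in\langle I\rangle$ now expresses that row. All these index sets are distinct. Finally, introduce two further unknowns in the same way for each of $\e_3,\dots,\e_q$, and let $I_*$ consist of their indices and the index $1$. This proves (i).

For (ii), take a positive solution $z$ and give each pair of new unknowns the values $\boldsymbol b$ and $-\boldsymbol b$. In each required identity, the remainder after subtracting the multiples of $\p_1,\p_2$ lies in the lattice generated by the corresponding vectors $\boldsymbol b$, or in half that lattice if $\zeta=\frac12$. Every element of $\Z$ or $\frac12\Z$ is a difference of two positive ones, so all coefficients can be chosen positive.
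\end{proof}

We fix these data and set $n_0=\max\{m+2q+5,\ 2m+4,\ |\I|\}$.

\section{Proofs}\label{app:proofs}

In Subsections \ref{app:targets} to \ref{app:data}, $S=(d,N_1,N_2,1)$ is a fixed large architecture. The \emph{preactivation} of a neuron is the function of $\x$ to which it applies $\sigma$. The \emph{state} of the neuron at $\x$ records whether this function is positive.

\subsection{Construction of the Targets}\label{app:targets}

Denote the first $m+2q+5$ input coordinates by $t,t',u_0,\dots,u_m$ and $\bxi=(\xi_0,\xi_1,\dots)\in\R^{2q+2}$. The targets will not depend on the remaining ones. For $\omega\in(0,\frac14)$, put
\[
T=\sigma(t)+\sigma(t'),\qquad \gamma_i=u_i-t-t'\quad(0\le i\le m),\qquad \varphi_\omega=\xi_1+\omega\xi_2 .
\]
We call the following $N_1-2$ affine functions \emph{switches}:
\[
\gamma_0,\dots,\gamma_m,\qquad \gamma_0+\gamma_1,\ \dots,\ \gamma_0+\gamma_m,\qquad \varphi_\omega,
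\]
together with $N_1-2m-4$ \emph{padding switches}. The latter are positive multiples, with integer coefficients, of $\gamma_0-c$ for distinct rationals $c\in(\frac14,\frac12)$. The zero sets of $t$, $t'$, and the switches are $N_1$ distinct hyperplanes, which we call \emph{nominal}.

Fix an integer $K>N_2$ and write $\theta_j=2KT-j$. An integer $j$ is \emph{low} if $0<j<K$ and \emph{high} if $3K<j<4K$. Choose a set $J$ of exactly $N_2$ integers, partitioned into
\begin{itemize}
\item a set $J_\varphi$ with at least $N_1+1$ elements for each switch $\varphi$, all high if $\varphi=\varphi_\omega$ and all low otherwise;
\item low integers $j_0$ and $j_I$ for $I\in\I$, and one high integer $j_*$.
\end{itemize}
This is possible because $(N_1-2)(N_1+1)+|\I|+2\le N_1^2\le N_2$. The choice does not depend on $a$ or $\omega$.

Let $\chi_I^\pm$ be the indicator function of the set on which $\pm\gamma_i>0$ for all $i\in\{0\}\cup I$, and let $\bl_*=\e_0+3K\e_1$. Define
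\begin{equation}\label{eq:target}
\begin{aligned}
f_{a,\omega}={}&\sum_{\varphi}\sum_{j\in J_\varphi}\one_{\{\varphi<0\}}\,\sigma(\theta_j)
+\sigma\Big(\theta_{j_0}+\sum_{i=0}^m\sigma(\gamma_i)\Big)\\
&+\sum_{I\in\I}\Big(\chi_I^-\,\sigma(\theta_{j_I})+\chi_I^+\,\sigma(\theta_{j_I}+\bl_I\cdot\bxi)\Big)\\
&+\one_{\{\varphi_\omega<0\}}\,\sigma(\theta_{j_*})+\chi_{I_*}^+\,\sigma(\theta_{j_*}+\bl_*\cdot\bxi).
\end{aligned}
\end{equation}
This function is piecewise affine with integer coefficients, it is continuous off the nominal hyperplanes, and it is elementary if $\omega\in\Q$. We record three further properties.

First, wherever all switches are negative,
\begin{equation}\label{eq:base}
f_{a,\omega}=\sum_{j\in J}\sigma(\theta_j).
\end{equation}

Second, for high $j$ the function $\sigma(\theta_j)$ vanishes outside the \emph{corner} $E=\{\x\in D\mid t+t'\ge\frac32\}$. On $E$, the coordinates $t,t'$ are positive and all switches except possibly $\varphi_\omega$ are negative. Put $h=\sum_{j\in J\text{ high}}\sigma(\theta_j)$ and $\kappa=\frac14\|h\|^2$, a positive rational number. Then
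\begin{equation}\label{eq:kappa}
f_{a,\omega}=f_a^0+\one_{\{\varphi_\omega<0\}}\,h,\qquad
\|f_{a,\omega}-f_{a,\omega'}\|^2=\kappa\,|\omega-\omega'|,
\end{equation}
where $f_a^0$ does not depend on $\omega$.

Third, if some $\gamma_i$ is positive, then $T\le1$ and $\theta_{j_*}<-K$. Since $K\ge4$,
\begin{equation}\label{eq:tie}
\theta_{j_*}+\bl_*\cdot\bxi<0\qquad\text{whenever }\chi^+_{I_*}=1\text{ and }\xi_1\le\tfrac14 .
\end{equation}

\begin{Lemma}\label{lem:upper}
Let $P_\nu,Q_\nu\in\N$ satisfy $Q_\nu\to\infty$, $P_\nu/Q_\nu\to\omega\in(0,\frac14)$, and $(Q_\nu+3K,P_\nu)\in W_a$. Then $f_{a,\omega}$ is an $L^2(\mu)$-limit of realizations of networks in $\NN_\Z(S)$. On any finite subset of $D$ that avoids the nominal hyperplanes, it agrees with one such realization. With $\frac12\Z$ in place of $\Z$, both conclusions hold for all $a\in\N$ and $\omega\in(0,\frac14)$.
\end{Lemma}

\begin{proof}
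Fix a pair $(P,Q)$ from the sequence with $P/Q<\frac14$, and apply Lemma \ref{lem:lattice}(ii) to $(z_1,z_2)=(Q+3K,P)$. For $M\in\N$, let the first-layer preactivations be $t$, $t'$, the $\gamma_i$, the padding switches, and
\[
\psi_i=M(\gamma_0+\gamma_i)+\p_i\cdot\bxi\quad(1\le i\le m),\qquad w=Q\xi_1+P\xi_2 .
\]
For a switch $\varphi$, let $\hat\varphi$ be the corresponding preactivation. That is, $\hat\varphi=\psi_i$ for $\varphi=\gamma_0+\gamma_i$, $\hat\varphi=w$ for $\varphi=\varphi_\omega$, and $\hat\varphi=\varphi$ otherwise. Put
\[
G_i=\sigma(\psi_i)-M\sigma(\gamma_0)-M\sigma(\gamma_i)\le|\p_i\cdot\bxi| .
\]
Fix a point off the nominal hyperplanes and let $M\to\infty$. If $\gamma_0,\gamma_i>0$, then eventually $G_i=\p_i\cdot\bxi$. If $\gamma_0,\gamma_i<0$, then eventually $G_i=0$. If their signs differ, then $G_i\to-\infty$.

The output of our network is the sum of $N_2$ second-layer neurons with preactivations
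\begin{gather*}
\theta_j-M\sigma(\hat\varphi)\quad(j\in J_\varphi),\qquad
\theta_{j_0}+\sum_{i=0}^m\sigma(\gamma_i),\\
\theta_{j_I}+\sum_{i\in I}\lambda_{I,i}G_i\quad(I\in\I),\qquad
\theta_{j_*}-\sigma(w)+\sum_{i\in I_*}\lambda_{I_*,i}G_i .
\end{gather*}
Consider a point that is off the nominal hyperplanes and has $w\ne0$. Since all $\lambda_{I,i}$ are positive, for large $M$ the first three types give exactly the first two lines of \eqref{eq:target}, with $P/Q$ in place of $\omega$.

It remains to examine the last neuron. Where $\chi^+_{I_*}=1$, its preactivation is eventually $\theta_{j_*}+\bl_*\cdot\bxi-\sigma(-w)$. As $w<0$ implies $\xi_1<\frac14$, its output there is $\sigma(\theta_{j_*}+\bl_*\cdot\bxi)$ by \eqref{eq:tie}. Where $\chi^-_{I_*}=1$, its output is eventually $\sigma(\theta_{j_*}-\sigma(w))$. Elsewhere it is eventually zero. Now $\theta_{j_*}<K$ everywhere, and $\theta_{j_*}>0$ implies $\chi^-_{I_*}=1$. So this neuron gives the third line of \eqref{eq:target}, except for an error of at most $K$ on the strip $\{0<w<K\}$.

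The realizations are bounded on $D$ independently of $M$. We may therefore let $M\to\infty$ by dominated convergence, and then let $\nu\to\infty$ using \eqref{eq:kappa}. This proves the first claim. For the second, choose $\nu$ so large that, at each given point, $w$ has the sign of $\varphi_\omega$ and $|w|>K$. Then choose $M$ large. The claims for $\frac12\Z$ follow in the same way from the last sentence of Lemma \ref{lem:lattice}.
\end{proof}

\subsection{Rigidity of Approximating Networks}\label{app:rigid}

The following converse is the main step. It shows that every good approximation with integer weights contains a solution of the Diophantine system.

\begin{Lemma}\label{lem:rigid}
Let $\omega\in(0,\frac14)$ and $a_\nu\in\N$. Let $\Phi_\nu\in\NN_\R(S)$ have integer weights and arbitrary biases, and assume that $R(\Phi_\nu)-f_{a_\nu,\omega}\to0$ in measure. Then the following holds along a subsequence, where the dependence on $\nu$ is suppressed.
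\begin{enumerate}
\item Some first-layer preactivation equals $\pm w$ for an affine function $w$ as follows. If $w_0,w_1,w_2$ are its coefficients of $\xi_0,\xi_1,\xi_2$, then $w_1>0$ and $w/w_1\to\varphi_\omega$.
\item The second-layer neurons can be indexed by $J$ so that, on the corner $E$, their preactivations are
\[
g_j+U_j\,\sigma(w),\qquad g_j=s_j(t+t')-b_j .
\]
Here $U_j\in\Z$, $s_j$ is an integer divisor of $2K$, and $b_j/s_j\to j/(2K)$. If the biases are integers, so is $b_j$.
\item There are $(z_1,z_2)\in W_{a_\nu}$ and $\lambda,\lambda'\in\Z$ with
\[
(1,3K,0)=\lambda\,(1,z_1,z_2)+\lambda'\,(w_0,w_1,w_2).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $R_\nu=R(\Phi_\nu)$ and $f_\nu=f_{a_\nu,\omega}$.

\emph{Step 1: The gradients agree on most of $D$.}
A network with architecture $S$ has at most $2^{N_1+N_2}$ convex affine pieces. The pieces of $f_{a,\omega}$ are cut out by a number of hyperplanes that is bounded independently of $a$. Hence there is a number $A$, depending only on $S$, with the following property. Up to a null set, $D$ is a union of at most $A$ open convex sets on each of which $R_\nu-f_\nu$ is affine with integer gradient.

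An affine function with nonzero integer gradient has absolute value at most $\tau$ only on a set of $\mu$-measure at most $\tau$. Thus, for every $\tau>0$,
\[
\mu\{\nabla R_\nu\ne\nabla f_\nu\}\le\mu\{|R_\nu-f_\nu|>\tau\}+A\tau .
\]
It follows that
\begin{equation}\label{eq:grad}
\mu\{\nabla R_\nu\ne\nabla f_\nu\}\to0 .
\end{equation}

\emph{Step 2: Limit hyperplanes.}
Any sequence of affine functions has a subsequence that either vanishes identically or converges, after normalizing the coefficient vectors, to a nonzero affine function. If this limit is not constant, we call its zero set the \emph{limit hyperplane}. In all cases, on each compact convex set that avoids the limit hyperplane, the members of the subsequence eventually have a constant sign. We apply this to each first-layer neuron and obtain at most $N_1$ first-layer limit hyperplanes.

Let $O\subset D$ be an open convex set that avoids them and on which $f_\nu=f$ does not depend on $\nu$. The limiting states of the first layer are constant on $O$. Hence there are affine functions $g_\alpha$, depending on $\nu$, that eventually equal the second-layer preactivations on each compact subset of $O$. Pass to a further subsequence to obtain their limit hyperplanes, and let $c_\alpha\in\Z$ be the output weights.

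Let $H$ be any hyperplane meeting $O$. Call $\x\in H\cap O$ \emph{generic} if, apart from $H$, it lies on no second-layer limit hyperplane and on no hyperplane bounding a piece of $f$. Choose two small closed balls near such a point, one on each side of $H$. For large $\nu$, both $R_\nu$ and $f$ are affine on each ball, so their gradients agree there by \eqref{eq:grad}. The neurons whose states differ between the balls are exactly those with limit hyperplane $H$. Therefore the jump of $\nabla f$ across $H$ at $\x$ eventually equals
\begin{equation}\label{eq:jump}
\sum_{\alpha\text{ with limit hyperplane }H}\pm\,c_\alpha\nabla g_\alpha ,
\end{equation}
where the signs do not depend on $\x$. In particular, \emph{the jump of $\nabla f$ is the same at all generic points of $H\cap O$}.

\emph{Step 3: The first layer.}
We claim that every nominal hyperplane is a first-layer limit hyperplane. Suppose that $\{\varphi=0\}$ is not, for a switch $\varphi$. Put $H_j=\{2K(t+t')=j\}$. The sets $\{\varphi=0\}\cap H_j$ for $j\in J_\varphi$ are at least $N_1+1$ flats of codimension two, any two of which affinely span $\{\varphi=0\}$. Each first-layer limit hyperplane therefore contains at most one of them, and some flat $\{\varphi=0\}\cap H_j$ is contained in none.

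This flat meets the open set
\[
\operatorname{int}D\cap\{t,t'>0\}\cap\big(\{\gamma_0<0\}\cup\{\gamma_1,\dots,\gamma_m<0\}\big),
\]
on which all $\chi_I^+$ vanish, so that $f_\nu$ does not depend on $\nu$. Indeed, if $j$ is low, then $t+t'<\frac12$ on $H_j$, and the $\gamma_i$ can independently take any values in $[-1,\frac12]$. If $j$ is high, take $\bxi=0$.

Choose a point of the flat in this open set that lies on no first-layer limit hyperplane, and let $O$ be a small ball around it. Only the term $\one_{\{\varphi<0\}}\sigma(\theta_j)$ of \eqref{eq:target} contributes to the jump of the gradient at generic points of $H_j\cap O$. The jump is nonzero where $\varphi<0$ and zero where $\varphi>0$. This contradicts Step 2.

For $\{t=0\}$, argue in the same way with the flats $\{t=0\}\cap H_j$ for low $j\in J$, at a point where all switches are negative. By \eqref{eq:base}, the jump across $H_j$ is nonzero where $t>0$ and zero where $t<0$. The case $\{t'=0\}$ is symmetric, and the claim follows.

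There are $N_1$ nominal hyperplanes and $N_1$ first-layer neurons, so they correspond bijectively. The neuron corresponding to $\{\varphi_\omega=0\}$ gives (i).

\emph{Step 4: The second layer.}
Let $B$ be the open convex subset of $\operatorname{int}D$ on which $t,t'>0$ and all switches are negative. By Step 3 and \eqref{eq:base}, Step 2 applies with $O=B$. Each of the $N_2$ hyperplanes $H_j$, $j\in J$, meets $B$, and the gradient of the target jumps across it by $2K\nabla(t+t')$. By \eqref{eq:jump}, each $H_j$ is the limit hyperplane of some second-layer neuron, and hence of exactly one.

Index this neuron by $j$, and write $g_j$ for its affine function on $B$. Then \eqref{eq:jump} reads $\pm c_j\nabla g_j=2K\nabla(t+t')$. Since $c_j$ and $\nabla g_j$ are integral, $g_j$ has the form stated in (ii).

On the compact set $E$, all first-layer neurons except the one in (i) eventually have their limiting states from $B$. The limiting sign of $w$ on $B$ is negative, and $\sigma(-w)=-w+\sigma(w)$. So for either sign in (i), the preactivation of neuron $j$ on $E$ is $g_j+U_j\sigma(w)$ with $U_j\in\Z$. This proves (ii).

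\emph{Step 5: The lattice constraints.}
Let $O\subset D$ be a fixed closed ball that avoids the nominal hyperplanes. Call a first-layer neuron \emph{flipped} if its nominal hyperplane separates $O$ from $B$. For large $\nu$, the preactivation of neuron $j$ on $O$ is $g_j$ plus an integer combination of the preactivations of the flipped neurons. By Step 4 and \eqref{eq:grad}, for large $\nu$ there is consequently a point of $O$, interior to a piece of $f_\nu$, at which
\begin{equation}\label{eq:span}
\nabla f_\nu\in\Z\,\nabla(t+t')+\sum_{\text{flipped neurons}}\Z\cdot(\text{weight vector of the neuron}).
\end{equation}
We apply this to finitely many small balls, all independent of $\nu$. For $V\subset\{0,\dots,m\}$, a ball of \emph{type $V$} has a center with $t=t'=\frac38$, with $\gamma_i=\frac18$ for $i\in V$, and with $\gamma_i=-1$ for $i\notin V$. On such a ball the padding switches are negative, $\gamma_0+\gamma_i>0$ exactly when $0,i\in V$, and $\theta_j>1$ for all low $j$.

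Except in the last application, we take $\bxi$ close to zero, with $\varphi_\omega<0$ and $\xi_3>0$ throughout the ball. Then $\theta_{j_I}+\bl_I\cdot\bxi>0$ for all $I\in\I$ and all $a$, and the last line of \eqref{eq:target} vanishes by \eqref{eq:tie}.

On a ball of type $\{i\}$, only the neuron corresponding to $\gamma_i$ is flipped. The gradient of the target has $u_i$-component $1$ and $\bxi$-part zero. By \eqref{eq:span}, the weight vector of this neuron has $\bxi$-part zero.

For $1\le i\le m$, let $\p_i\in\Z^{2q+2}$ be the $\bxi$-part of the weight vector of the neuron corresponding to $\gamma_0+\gamma_i$. For $I\in\I$, take $\bxi$-parts in \eqref{eq:span} on a ball of type $\{0\}\cup I$. This gives
\[
\sum_{I'\in\I,\ I'\subseteq I}\bl_{I'}\in\langle I\rangle .
\]
Induction on $|I|$ yields $\bl_I\in\langle I\rangle$ for every $I\in\I$. So Lemma \ref{lem:lattice}(i) applies and provides $(z_1,z_2)\in W_{a_\nu}$.

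Finally, take a ball of type $\{0\}\cup I_*$ centered at $\bxi=\frac9{10}\e_1$. The neuron in (i) is now flipped as well. At the center,
\[
\theta_{j_*}+\bl_*\cdot\bxi>\tfrac32K-4K+\tfrac{27}{10}K>0 .
\]
The $\bxi$-part of $\nabla f_\nu$ is therefore $\bl_*$ plus a sum of vectors $\bl_I$ with $I\subseteq I_*$, and these vectors lie in $\langle I_*\rangle$. Hence $\bl_*$ is the sum of an element of $\langle I_*\rangle$ and an integer multiple of the $\bxi$-part of $\nabla w$. Projecting onto the coordinates $0,1,2$ gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:single}}

Let $\Omega\in(0,\frac14)$ be lower semicomputable. Then there is $a\in\N$ with
\begin{equation}\label{eq:W}
W_a=\Big\{(Q+3K,\,P)\ \Big|\ P,Q\in\N,\ \gcd(P,Q)=1,\ \frac{P+8K}{Q}<\Omega\Big\}.
\end{equation}
The next lemma shows that no integer network near $f_{a,\Omega}$ can do better than a jump of slope $\Omega$.

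\begin{Lemma}\label{lem:lower}
For $\Omega$ and $a$ as in \eqref{eq:W}, there is $\delta>0$ such that every $\Phi\in\NN_\Z(S)$ with $\|R(\Phi)-f_{a,\Omega}\|<\delta$ satisfies
\[
\|R(\Phi)-f_{a,\omega}\|^2\ge\kappa\,(\omega-\Omega)\qquad\text{for all }\omega\in(\Omega,\tfrac14).
\]
\end{Lemma}

\begin{proof}
Otherwise there are networks $\Phi_\nu$, each violating the conclusion, whose realizations converge to $f_{a,\Omega}$ in $L^2(\mu)$. Apply Lemma \ref{lem:rigid} with $\Omega$ in place of $\omega$. We show that the conclusion holds for all large $\nu$ in the subsequence, which is a contradiction.

\emph{The slope.}
Write $(z_1,z_2)=(Q+3K,P)$ as in \eqref{eq:W}. Part (iii) of Lemma \ref{lem:rigid} becomes
\[
\lambda'w_0=1-\lambda,\qquad \lambda'w_1=(1-\lambda)z_1-Q,\qquad \lambda'w_2=(1-\lambda)P-P .
\]
So $\lambda'$ divides both $P$ and $Q$, which forces $\lambda'=\pm1$. Hence
\[
(w_1,w_2)=\pm\big(\lambda Q+3K(\lambda-1),\ \lambda P\big).
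\]
Since $w_2/w_1\to\Omega>0$, we have $\lambda\ne0$ for large $\nu$. The numbers $\lambda Q$ and $3K(\lambda-1)$ never have opposite signs, so $w_1\ge|\lambda|Q$. With $\omega'=w_2/w_1$, we obtain
\begin{equation}\label{eq:slope}
w_1\ge Q>32K,\qquad \omega'+\frac{8K}{w_1}\le\frac{P+8K}{Q}<\Omega .
\end{equation}

\emph{The realization on the corner.}
In part (ii) of Lemma \ref{lem:rigid}, the quotient $b_j/s_j$ lies in $\frac1{2K}\Z$, so it eventually equals $j/(2K)$. Then $g_j$ vanishes exactly on $H_j$, and $|g_j|\le4K$ on $E$. The hyperplanes $H_j$ divide $E$ into finitely many slabs. Fix one of them.

On the part of the slab where $w\le0$, neuron $j$ has preactivation $g_j$, whose sign is constant in the interior of the slab. On the part where $w>4K$, its preactivation has the sign of $U_j$ if $U_j\ne0$, and equals $g_j$ otherwise. So on each of these two parts, $R(\Phi_\nu)$ is a single affine function with integer coefficients. The functions $f_a^0$ and $h$ are affine with integer coefficients on the whole slab.

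The slab contains a fixed ball on which $\varphi_\Omega<-\frac12$ and another on which $\varphi_\Omega>\frac12$. Since $w/w_1\to\varphi_\Omega$ and $w_1>32K$, these balls eventually lie in the first and second part, respectively. A sequence of affine functions with integer coefficients that tends to zero in $L^2$ on a ball is eventually zero. For large $\nu$, we conclude that
\begin{equation}\label{eq:corner}
R(\Phi_\nu)=
\begin{cases}
f_a^0+h&\text{on }E\cap\{w\le0\},\\
f_a^0&\text{on }E\cap\{w>4K\}.
\end{cases}
\end{equation}

\emph{The risk.}
Let $\omega\in(\Omega,\frac14)$. Fix all coordinates of a point of $E$ except $(\xi_1,\xi_2)\in[-1,1]^2$. Then $w=w_1(\xi_1+\omega'\xi_2-\beta)$, where $\beta\to0$ uniformly in the fixed coordinates. For large $\nu$, the subset of the square on which $w$ and $\varphi_\omega$ have opposite signs has area
\[
\int_{-1}^1|(\omega-\omega')\xi_2+\beta|\,d\xi_2\ge\omega-\omega' .
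\]
The strip $\{0<w\le4K\}$ has area at most $8K/w_1$. By \eqref{eq:kappa}, \eqref{eq:slope}, and \eqref{eq:corner}, we therefore have $|R(\Phi_\nu)-f_{a,\omega}|=h$ on a subset of the square of area at least $\omega-\Omega$. The square has area $4$, and $h$ depends only on $t,t'$ and vanishes outside $E$. Integrating over the other coordinates gives
\[
\|R(\Phi_\nu)-f_{a,\omega}\|^2\ge\tfrac14\|h\|^2(\omega-\Omega)=\kappa\,(\omega-\Omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $s\in\Q$ such that $\Omega=s-r/\kappa$ lies in $(0,\frac14)$. Then $\Omega$ is lower semicomputable. Take $a$ from \eqref{eq:W} and $\delta$ from Lemma \ref{lem:lower}. Choose a rational $\omega\in(\Omega,\frac14)$ with $\kappa(\omega-\Omega)<\delta^2/4$, and put $f=f_{a,\omega}$.

Let $Q$ run through the large primes and put $P=\lceil\Omega Q\rceil-8K-1$. These pairs satisfy the conditions in \eqref{eq:W}, and $P/Q\to\Omega$. By Lemma \ref{lem:upper}, $f_{a,\Omega}$ is a limit of realizations of integer networks. So \eqref{eq:kappa} gives $\Risk_\Z(f)\le\kappa(\omega-\Omega)$.

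An integer network with strictly smaller risk would be within $\delta$ of $f_{a,\Omega}$ by the triangle inequality, contradicting Lemma \ref{lem:lower}. Hence
\[
\Risk_\Z(f)=\kappa(\omega-\Omega)=r+\kappa(\omega-s)\in r+\Q .
\]
The last sentence of Lemma \ref{lem:upper} gives $\Risk_{\frac12\Z}(f)=\Risk_\R(f)=0$.
\end{proof}

\begin{Remark}\label{rem:step}
The theorem also holds for the grids $b^{-1}\Z$ and $(2b)^{-1}\Z$, for any $b\in\N$. To see this, enlarge $K$, choose all $j\in J$ divisible by $b$, and use the target $b^{-3}f$. By homogeneity, $b^3$ times the realization of a network over $b^{-1}\Z$ is the realization of an integer network, which gives the lower bound. For the upper bound, take the networks of Lemma \ref{lem:upper}, divide all weights by $b$, and divide the biases of layer $l$ by $b^l$. The optimal risk is multiplied by $b^{-6}$, so one starts from $b^6r$.
\end{Remark}

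\begin{proof}[Proof of Corollary \ref{cor:single}]
By Theorem \ref{thm:main} and Remark \ref{rem:random}, we can choose $f$ such that $\Risk_\Z(f)$ is random. By Remark \ref{rem:rational}, no deterministic algorithm then produces a $2^{-k}$-optimal network for every $k$.

(i) Suppose that the success probability is at least some rational $\tau>0$ for all $k$. The samples can be simulated from fair coin tosses, since $f$ is computable outside finitely many rational hyperplanes. Given $k$, enumerate the finite coin sequences on which the simulation halts, until their total probability exceeds $1-\tau$. At least one of the outputs found is $2^{-k}$-optimal, and hence so is the one with the smallest risk. This is a deterministic algorithm, a contradiction.

(ii) Let $g$ be recursive, and let $r_k$ be the least risk of an integer network with at most $g(k)$ bits per parameter. The intervals $[r_k-2^{-k},r_k]$ form a computable sequence with summable lengths. So only finitely many of them contain $\Risk_\Z(f)$.

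(iii) The statement that a given network is $2^{-k}$-optimal is a $\Pi_1$ sentence, and a consistent extension of Peano arithmetic proves only true $\Pi_1$ sentences. If it proved one such statement for every $k$, a search through its proofs would produce $2^{-k}$-optimal networks.
\end{proof}

\subsection{Proof of Theorems \ref{thm:data} and \ref{thm:ptq}}\label{app:data}

Fix $\omega=\frac18$ and write $f_a=f_{a,\omega}$. There is a rational $\eta>0$, independent of $a$, such that
\begin{equation}\label{eq:gap}
W_a=\emptyset\quad\Longrightarrow\quad\mu\{|R(\Phi)-f_a|>\eta\}>\eta
\end{equation}
for all $\Phi\in\NN_\R(S)$ with integer weights. Otherwise we would obtain a sequence as in Lemma \ref{lem:rigid} with all $W_{a_\nu}$ empty, contradicting part (iii) of that lemma. In each case below, we show that the algorithm in question would distinguish $W_a=\N^2$ from $W_a=\emptyset$.

\begin{proof}[Proof of Theorem \ref{thm:data}]
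With $A$ as in Step 1 of Lemma \ref{lem:rigid}, the set in \eqref{eq:gap} is a union of at most $2A$ open convex sets and a null set. One of the convex sets has measure at least $\eta/(2A)$. The volume of a convex body is at most its inradius times its surface area, and the surface area of a convex subset of $D$ is at most that of $D$. So this set contains a ball whose radius $\rho>0$ depends only on $S$ and $\eta$.

Choose rational points $\x_1^\circ,\dots,\x_n^\circ\in\operatorname{int}D$, off the nominal hyperplanes, such that every ball of radius $\rho/2$ in $D$ contains one of them. If $W_a=\emptyset$, if $\Phi$ has integer weights, and if each $\x_i'\in D$ is within $\rho/2$ of $\x_i^\circ$, then
\begin{equation}\label{eq:sample}
\max_i|R(\Phi)(\x_i')-f_a(\x_i')|>\eta .
\end{equation}

(i) Choose $\Delta\in\N$ such that all $\x_i=\Delta\x_i^\circ$ are integral and $\Delta^2\eta^2/n>C$. Let $\X_a=(\x_i,\Delta f_a(\x_i^\circ))_{i=1}^n$. This is an integer dataset, and it is computable from $a$. Multiplying all biases of a network $\Phi$ by $\Delta$ changes its realization to $\x\mapsto\Delta R(\Phi)(\x/\Delta)$. By Lemma \ref{lem:upper}, $\X_a$ is therefore always generated by a network over $\frac12\Z$, and $\Loss_\Z(\X_a)=0$ if $W_a=\N^2$.

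If $W_a=\emptyset$, divide the biases of an arbitrary integer network by $\Delta$ and apply \eqref{eq:sample}. This gives $\Loss_\Z(\X_a)\ge\Delta^2\eta^2/n>C$. So no algorithm distinguishes $\Loss_\Z(\X_a)=0$ from $\Loss_\Z(\X_a)>C$. A function $\Gamma$ as in the statement would do so through the test $\Loss(\Gamma(\X_a),\X_a)\le C$.

(ii) Choose a rational $\tau\in(0,\eta)$ with $(\eta-\tau)^2/n>2\tau^2$, and put $\varepsilon=\tau^2$. Each $f_a$ is explicitly given and is continuous near the points $\x_i^\circ$. So we can compute from $a$ a dyadic box $Y_a$ of datasets, of positive measure, with the following properties. The inputs are within $\rho/2$ of the $\x_i^\circ$ and off the nominal hyperplanes, and the labels are within $\tau$ of the values of $f_a$ at these inputs. Throughout $Y_a$, Lemma \ref{lem:upper} gives $\Loss_\Z\le\tau^2$ if $W_a=\N^2$, and \eqref{eq:sample} gives $\Loss_\Z>2\tau^2$ if $W_a=\emptyset$.

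Suppose that an algorithm is correct almost everywhere. Search for finitely many digits that determine a sub-box of $Y_a$ and on which the algorithm halts with an integer network $\Phi$. The search terminates, and $\Phi$ is $\varepsilon$-optimal for almost every dataset in the sub-box. If $W_a=\N^2$, then by continuity the loss of $\Phi$ is at most $2\tau^2$ on the entire sub-box. If $W_a=\emptyset$, it exceeds $2\tau^2$ there. Evaluating it at one rational point distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ptq}]
Choose a rational $\varepsilon>0$ with $3\varepsilon\le\eta^{3/2}$, and suppose that $\Gamma$ exists for some $C$. By Lemma \ref{lem:upper} and Remark \ref{rem:rational}, a search finds for each $a$ a network $\Psi_a\in\NN_{\frac12\Z}(S)$ with $\|R(\Psi_a)-f_a\|<\varepsilon/C$.

If $W_a=\N^2$, then $f_a$ is a limit of realizations of integer networks, and so $\|R(\Gamma(\Psi_a))-R(\Psi_a)\|<2\varepsilon$. If $W_a=\emptyset$, then by \eqref{eq:gap} this norm exceeds $\eta^{3/2}-\varepsilon\ge2\varepsilon$. Its square is a computable rational number, so the two cases can be distinguished.
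\end{proof}

\subsection{Proof of Propositions \ref{prop:real} and \ref{prop:shallow}}

We use two published results. The first-order theory of $(\R,+,\cdot,<)$ is decidable and admits quantifier elimination \cite{Tarski}. Its expansion by a predicate for $2^\Z$ is decidable \cite{vdD}.

\begin{proof}[Proof of Proposition \ref{prop:real}]
(i) From $S$ and an elementary target $f$, one can compute a number $k$ with the following property. For every $\Phi\in\NN_\R(S)$, the cube is a union of at most $k$ simplices with disjoint interiors, on each of which $R(\Phi)-f$ is affine in the interior. The integral of the square of an affine function over a simplex is a semialgebraic function of the vertices and the coefficients. Quantifying over the simplices and the affine functions gives a first-order formula for the graph of $\Phi\mapsto\Risk(\Phi,f)$. For the loss on a dataset, such a formula is immediate. In particular, $\Risk_\R(f)$ is definable in $(\R,+,\cdot,<)$ without parameters, so it is algebraic.

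The set $\mathbb F_b$ is definable from $2^\Z$. Hence, for both formats, it is decidable whether a given rational network in $\NN_F(S)$ is $\varepsilon$-optimal. Enumerate these networks until one passes the test. For $F=\R$, such a network exists because risk and loss are continuous in the parameters.

(ii) Search for a rational network and a number of digits such that the network is $\varepsilon$-optimal for \emph{every} dataset that shares these digits with the input. This condition is decidable, and any output is correct. The search succeeds at every point of continuity of $\X\mapsto\Loss_\R(\X)$, since there a rational $\varepsilon/2$-optimal network is $\varepsilon$-optimal on a neighborhood. This function is semialgebraic and hence continuous outside a null set.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shallow}]
For $c\in\Z$ we have $c\,\sigma(s)=\operatorname{sgn}(c)\,\sigma(|c|s)$, so we may restrict the output weights to $\{-1,0,1\}$. The predictions of an integer network on integer inputs form an integer vector. Only finitely many such vectors have loss at most that of the zero network.

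Fix one of these vectors, the output weights, and the state of each neuron on each input. The remaining conditions on the parameters form a system of linear equations and inequalities over $\Z$, which can be solved algorithmically. Among the finitely many solvable systems, choose one whose prediction vector has the least loss.
\end{proof}

\end{document}
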